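# A problem of labor market equilibrium with job switching, irreversible retirement and a borrowing constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a continuum of identical workers who choose jobs, consumption, portfolios and an irreversible retirement date as in Jeon and Koo (2021), and who cannot borrow against labor income. Wages rise as the labor force shrinks, along any continuously differentiable curve with negative slope. Asset prices are exogenous with constant coefficients, and the felicity function satisfies only the usual concavity, Inada and integrability conditions. For initial wealth below the level at which retirement begins, we prove that a competitive equilibrium exists and that its wage and labor force are unique among all adapted equilibria. The equilibrium is described by two free boundaries, which come from one ordinary differential equation. Workers retire gradually, and with strictly more wealth than the single-agent rule prescribes at the current wage. While working they earn and consume the same amounts, yet they must hold different stock positions. For an interval of higher initial wealth, no equilibrium exists.

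*Keywords*: competitive equilibrium, early retirement, job switch, borrowing constraint, singular control, optimal stopping, mean field game with common noise

## 1 Introduction

This paper determines wages and retirement jointly in an economy of borrowing constrained workers. Jeon and Koo (2021) solve the problem of one worker who switches freely between two jobs, retires irreversibly, and must keep her wealth non-negative. Their solution is a saddle point of a game between a singular controller and a stopper. The marginal value of wealth is reflected at an upper level $z_B$, where wealth is zero, and the worker retires when it falls to a lower level $z_R$.

Applied to a population, this solution says that identical workers all retire at the same instant, after a stock market rally. Constant wages cannot survive such an event. To know what the model implies for aggregate labor supply, one has to let wages respond.

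The wage is exogenous in the work on retirement under borrowing constraints, from Farhi and Panageas (2007) and Dybvig and Liu (2010) to the finite-horizon analysis of Ha, Jeon and Ok (2026). The associated games are zero-sum (see also Hernández-Hernández, Simon and Zervos, 2015, and Bovo and De Angelis, 2024). Equilibria with irreversible decisions are well understood for firms without financing constraints. Leahy (1993) and Baldursson and Karatzas (1997) show that each firm may act as if the number of its competitors were frozen. Nutz (2018) and Carmona, Delarue and Lacker (2017) study mean field games of timing whose players do not manage constrained wealth. We know of no earlier equilibrium result that combines aggregate risk, irreversible retirement and a borrowing constraint.

We keep the preferences and the financial market of Jeon and Koo, with the Inada condition at zero. Workers are identical, and the wage of each job contains a common component that decreases with the size of the labor force. We obtain three results.

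First, we construct an equilibrium when initial wealth is below the average wealth at which retirement begins (Theorem 4.1). The two algebraic equations of the single-agent problem become one algebraic equation and one ordinary differential equation in the size of the labor force.

Second, we show that every equilibrium has this form, unless everybody retires at time zero (Theorem 4.2). This gives uniqueness in the range of wealth just described, and non-existence in a higher range. We do not assume that equilibria are Markovian or continuous, or that the wage curve is nearly flat.

Third, we identify what the single-agent model misses. The frozen-wage rule is wrong at every positive size of the labor force: workers retire with strictly more wealth than it prescribes. Moreover, identical risk-averse workers must bet against one another in the stock market. Whenever the borrowing constraint binds, all remaining workers have zero wealth, and the differences among them have to be created again.

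Lotteries are a classical response to indivisible labor (Rogerson, 1988). Shell and Wright (1993) implement them with a public random variable, an idea that we borrow, and Henderson and Hobson (2008) show that a stopping decision can make a risk-averse agent gamble. Our economy has no lottery market, so the bets must be made with the stock and must respect the borrowing constraint. For uniqueness we slide a pair of barriers toward the candidate solution, in the spirit of Frankel and Pauzner (2000). Their argument uses strategic complementarity, which the wage effect destroys here. We control that effect by weighting the barriers exponentially in the size of the labor force.

Section 2 sets up the economy. Section 3 develops duality for an arbitrary bounded wage process. Section 4 constructs the equilibrium and proves uniqueness, and Section 5 concludes.

## 2 Model

Workers are indexed by $i\in[0,1)$. Each has initial wealth $x>0$ and maximizes

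$$
U=\mathbb E\left[\int_0^\tau e^{-\delta t}u(\kappa_{\zeta_t}c_t)\,dt+\int_\tau^\infty e^{-\delta t}u(c_t)\,dt\right].\tag{2.1}
$$

Here $\delta>0$, $c_t\ge0$ is consumption, $\zeta_t\in\{1,2\}$ is the job, $\tau\in[0,\infty]$ is the retirement time, and $0<\kappa_1<\kappa_2<1$.

**Financial Market:** There is a bond with interest rate $r>0$ and a stock with drift $\mu>r$ and volatility $\sigma>0$. The stock is driven by a Brownian motion $W$, whose augmented filtration $(\mathcal F_t)$ is the only information in the economy. We write $\mathbb E_t$ for conditional expectation and put

$$
\theta=\frac{\mu-r}{\sigma},\qquad H_t=e^{-(r+\theta^2/2)t-\theta W_t},\qquad Y_t=e^{\delta t}H_t,\qquad H_\infty=0.
$$

Since $r>0$, both $\int_0^\infty H_t\,dt$ and $\sup_tH_t$ are integrable.

**Labor Market:** When a mass $L_t$ of workers has not yet retired, job $j$ pays $\epsilon_j+w_t$, where $\epsilon_1>\epsilon_2>0$ and $w_t=w(L_t)$. These are the marginal products of the concave technology $\epsilon_1L^1+\epsilon_2L^2+\int_0^{L^1+L^2}w(l)\,dl$, where $L^j$ is employment in job $j$. Profits go to outside owners.

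**Wealth and Budget Constraint:** Given the wage process, a strategy consists of progressively measurable $c,\zeta,\pi$ and a stopping time $\tau$, with $c$ and $\pi^2$ locally integrable. Income is $e_t=(\epsilon_{\zeta_t}+w_t)\mathbf 1_{\{t<\tau\}}$, and $\bar e$ denotes a constant upper bound for it. The strategy is admissible if

$$
dX_t=[rX_t+(\mu-r)\pi_t-c_t+e_t]\,dt+\sigma\pi_t\,dW_t,\qquad X_0=x,\qquad X_t\ge0.\tag{2.2}
$$

Let $V(x)$ be the supremum of (2.1) over admissible strategies. Let $n_1>1$ and $n_2<0$ be the roots of $\frac{\theta^2}{2}n^2+(\delta-r-\frac{\theta^2}{2})n-\delta=0$.

**Assumption 2.1.** The function $u$ is strictly increasing, strictly concave and $C^1$ on $(0,\infty)$, with $u(0)=u(0+)$, $u'(0+)=\infty$ and $u'(\infty)=0$. The inverse $I$ of $u'$ satisfies $\int_0^1\eta^{-n_2}I(\eta)\,d\eta<\infty$.

**Assumption 2.2.** The wage curve $w:[0,1]\to[0,\infty)$ is $C^1$, and $w'<0$.

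Both assumptions hold throughout the paper.

**Problem 1 (Equilibrium).** Find strategies $(c^i,\zeta^i,\pi^i,\tau^i)$, with $\tau^i$ and $X^i$ jointly measurable in $i$ and their other arguments, such that every worker's strategy is admissible and optimal for the wage process $w_t=w(L_t)$, where

$$
L_t=\int_0^1\mathbf 1_{\{\tau^i>t\}}\,di,\qquad L_{0-}=1.
$$

We solve Problem 1 in four steps.

- (Step 1) We show that in any equilibrium all working agents share one shadow price of wealth.
- (Step 2) We derive and solve a free boundary problem for this price.
- (Step 3) We construct individual portfolios that deliver the resulting labor force.
- (Step 4) We compare an arbitrary equilibrium with this solution.

## 3 A Dual Optimization Problem

### 3.1 Dual Value Function

Let $\tilde u(z)=\sup_{c\ge0}(u(c)-zc)$ and $J_R(z)=\mathbb E\int_0^\infty e^{-\delta t}\tilde u(zY_t)\,dt$. Define

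$$
\mathcal Lf=\tfrac{\theta^2}{2}z^2f''+(\delta-r)zf'-\delta f,\qquad
\mathcal Af=\tfrac{\theta^2}{2}z^2f''+(\delta-r+\theta^2)zf'-rf.
$$

These operators give the drifts of $e^{-\delta t}f(zY_t)$ and $H_tf(zY_t)$, and $(\mathcal Lf)'=\mathcal Af'$.

We use the following facts about a retiree (Karatzas and Shreve, 1998, Section 3.9; Jeon and Koo, 2021, Appendix A). The integral defining $J_R$ converges absolutely, $J_R$ is $C^2$, and $\mathcal LJ_R+\tilde u=0$. The function

$$
\mathcal X_R(z):=-J_R'(z)=\mathbb E\int_0^\infty H_tI(zY_t)\,dt
$$

decreases strictly from $\infty$ to $0$. The retiree's value $V_R$ is attained, and $V_R(x)\le J_R(z)+zx$, with equality exactly when $x=\mathcal X_R(z)$.

For a working agent and a number $w\ge0$, put

$$
\varphi(z,w)=\max_{j=1,2}\{\tilde u(z/\kappa_j)+(\epsilon_j+w)z\},\qquad h(z,w)=\varphi(z,w)-\tilde u(z).
$$

By Lemma 3.1 of Jeon and Koo, the two jobs tie at a single point $z_S$, which does not depend on $w$. The maximizing job is $\hat\zeta(z)=1$ for $z\ge z_S$ and $\hat\zeta(z)=2$ otherwise. The corresponding consumption and saving out of labor income are

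$$
\hat c(z)=\frac{1}{\kappa_{\hat\zeta(z)}}I\Big(\frac{z}{\kappa_{\hat\zeta(z)}}\Big),\qquad s(z,w)=\epsilon_{\hat\zeta(z)}+w-\hat c(z).
$$

The function $s(\cdot,w)$ is the right derivative of the strictly convex function $\varphi(\cdot,w)$. It changes sign at a point $\bar z(w)$, which is continuous and non-increasing in $w$. By Lemma 4.1 of Jeon and Koo, $h(z,w)/z$ is strictly increasing in $z$ and changes sign at a point $\hat z(w)$.

In the rest of this subsection $(w_t)$ is any bounded, non-negative, progressively measurable process. Following He and Pagès (1993) and El Karoui and Jeanblanc-Picqué (1998), we use as multipliers the set $\mathcal{NI}$ of adapted, right-continuous, non-increasing processes $D$ with values in $[0,\infty)$. We do not normalize $D_0$. Put $Z=YD$, $s_t=s(Z_t,w_t)$, and

$$
\mathcal J(D,\tau)=\mathbb E\int_0^\infty e^{-\delta t}\Big[\mathbf 1_{\{t<\tau\}}\varphi(Z_t,w_t)+\mathbf 1_{\{t\ge\tau\}}\tilde u(Y_tD_\tau)\Big]dt.\tag{3.1}
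$$

Functions are extended to $z=0$ by their limits. The bracket is at least $\tilde u(D_0Y_t/\kappa_1)$, so $\mathcal J$ takes values in $(-\infty,\infty]$. We have $\mathcal J(D,\tau)=\mathbb E\,\Xi_\tau$, where

$$
\Xi_t=\int_0^te^{-\delta v}\varphi(Z_v,w_v)\,dv+\mathbf 1_{\{t<\infty\}}e^{-\delta t}J_R(Z_t).
$$

**Lemma 3.1.** *Every admissible strategy satisfies $U\le xD_0+\mathcal J(D,\tau)$. If the right side is finite, equality holds if and only if the following conditions hold.*

*(i) $Z>0$ at finite times in $[0,\tau]$, and $(c,\zeta)=(\hat c(Z),\hat\zeta(Z))$ at almost every time before $\tau$. On $\{\tau<\infty\}$ we have $X_\tau=\mathcal X_R(Z_\tau)$, and the retiree acts optimally.*

*(ii) $\int_{(0,\tau]}X_t\,dD_t=0$.*

*(iii) The process $N_t=H_tD_tX_t+\int_0^tH_vD_v(c_v-e_v)\,dv$, stopped at $\tau$, is a uniformly integrable martingale, and $H_tD_tX_t\to0$ on $\{\tau=\infty\}$.*

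*Proof.* By (2.2), $N_t+\int_{(0,t]}HX\,|dD|$ is a local martingale. It is bounded below by $-D_0\bar e\int_0^\infty H_v\,dv$, so it is a supermartingale. Hence

$$
\mathbb E\left[\int_0^\tau H_tD_t(c_t-e_t)\,dt+\mathbf 1_{\{\tau<\infty\}}H_\tau D_\tau X_\tau\right]\le xD_0,
$$

with equality exactly under (ii) and (iii). Add the inequalities $u(\kappa_\zeta c)-Z(c-e)\le\varphi(Z,w)$ and $V_R(X_\tau)-Z_\tau X_\tau\le J_R(Z_\tau)$. Their equality cases give (i), since the occupation times formula shows that $Z$ spends no time at $z_S$. ∎

**Proposition 3.1.** *For every $x>0$ there is $D\in\mathcal{NI}$ such that $V(x)=xD_0+\sup_\tau\mathcal J(D,\tau)$.*

The proof is in Appendix A.

### 3.2 The Game Played by the Population

Consider any equilibrium, and take $D$ from Proposition 3.1 for its wage process. Define the time at which the labor force reaches $l$, and the total wealth of those still working, by

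$$
T_l=\inf\{t\ge0:L_t\le l\},\qquad M_t=\int_0^1X^i_t\mathbf 1_{\{\tau^i>t\}}\,di.
$$

On $[0,\infty)$ the measure $|dL|$ is the image of Lebesgue measure under both $i\mapsto\tau^i$ and $l\mapsto T_l$. For stopping times $\xi\le\xi'$, let

$$
\mathcal C(\xi,\xi')=-\int_\xi^{\xi'}H_tL_ts_t\,dt+\int_{L_{\xi'}}^{L_\xi}H_{T_l}\mathcal X_R(Z_{T_l})\,dl,\qquad \xi^+=\inf\{t>\xi:D_t<D_\xi\}.
$$

The quantity $\mathcal C$ is the deflated net spending of workers plus the wealth taken away by retirees.

**Lemma 3.2.** *In any equilibrium the following hold.*

*(a) Every $\tau^i$ maximizes $\mathcal J(D,\cdot)$, and every worker satisfies (i)–(iii). The process $D$ is continuous at $|dL|$-almost every $t>0$.*

*(b) $M_\xi=0$ almost surely on the event that $\xi$ lies in the support of $dD$.*

*(c) On $\{\xi<\infty\}$ we have $H_\xi M_\xi\ge\mathbb E_\xi\,\mathcal C(\xi,\xi')$, with equality for $\xi'=\xi^+$.*

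*Proof.* The first sentence of (a) follows from Lemma 3.1 and Proposition 3.1. Since $X^i_{\tau^i}>0$, condition (ii) rules out a jump of $D$ at $\tau^i$, and Fubini's theorem completes (a). By (ii) and continuity, $X^i$ vanishes on the support of $dD$ before $\tau^i$. This gives (b).

The process $HX^i+\int H(c^i-e^i)\,dt$ is a supermartingale. Thus on $\{\xi<\tau^i\}$,

$$
H_\xi X^i_\xi\ge\mathbb E_\xi\left[-\int_\xi^{\xi'\wedge\tau^i}H_ts_t\,dt+\mathbf 1_{\{\tau^i\le\xi',\,\tau^i<\infty\}}H_{\tau^i}\mathcal X_R(Z_{\tau^i})\right].
$$

Let $\xi'=\xi^+$. If $\xi^+<\tau^i$, then $X^i_{\xi^+}=0$. Otherwise $D=D_\xi$ from $\xi$ up to and including $\tau^i$. Optional sampling in (iii), followed by division by $D_\xi$, therefore gives equality. Integration over $i$ proves (c). ∎

Each worker thus stops optimally against the same controller, while the controller responds to the wealth of the whole working population.

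## 4 Equilibrium Strategies

### 4.1 Heuristic derivation of the free boundary problem

We look for an equilibrium in which $Z$ moves between two boundaries $a(L)<b(L)$. The multiplier $D$ decreases at the upper boundary, and $L$ decreases at the lower one.

A worker may always be the next to retire, and the wage is constant until then. The stopper's value $Q$ at labor force $l$ should therefore satisfy

$$
\mathcal LQ+\varphi=0,\qquad Q(a)=J_R(a),\qquad Q'(a)=J_R'(a),\qquad Q'(b)=0.\tag{4.1}
$$

The average wealth $\mathcal X$ of workers and their average stock position should vanish at $b$. Each retiree should remove $\mathcal X_R(a)$ from the total $l\mathcal X$. This suggests

$$
\mathcal A\mathcal X=s,\qquad \mathcal X(b)=\mathcal X'(b)=0,\qquad \partial_l(l\mathcal X)=\mathcal X_R\quad\text{at }z=a.\tag{4.2}
$$

In the single-agent problem $\mathcal X=-Q'$. In equilibrium the two functions differ.

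### 4.2 Solution to the free boundary problem

We first fix the wage $w$ and suppress it from the notation. Let

$$
k(\rho)=\frac{2(\rho^{n_1}-\rho^{n_2})}{\theta^2(n_1-n_2)},\qquad \Pi(z,\eta)=-\frac{k(z/\eta)}{z}.
$$

Then $k'>0$. The function $\Pi(\cdot,\eta)$ solves $\mathcal A\Pi=0$, is strictly decreasing, and vanishes at $\eta$. Define

$$
G(z;a)=-\int_a^zk(z/\eta)h(\eta)\frac{d\eta}{\eta},\qquad Q=J_R+G,\qquad \mathcal X(z;b)=\int_z^b\Pi(z,\eta)s(\eta)\,d\eta.\tag{4.3}
$$

Direct differentiation shows that these functions satisfy all but the last condition in each of (4.1) and (4.2). The equation for $\mathcal X$ holds away from $z_S$. If $b>\bar z$, then $\mathcal X(\cdot;b)$ is positive and decreasing on $[\bar z,b)$.

**Lemma 4.1.**

*(a) For each $b>0$ there is a unique $A(b)\in(0,b\wedge\hat z)$ with $Q'(b;A(b))=0$. It is $C^1$ in $(b,w)$, and $\partial_wA<0$.*

*(b) Let $\Theta(b)=\delta Q(b;A(b))-\varphi(b)$. For all $z>0$,*

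$$
\mathcal X_R(z)-\mathcal X(z;b)=G'(z;A(b))+\Theta(b)\Pi(z,b).\tag{4.4}
$$

*(c) $\Theta$ has a unique zero $z_B$, and $z_B>\bar z$. It is positive on $(0,z_B)$ and strictly decreasing on $[\bar z,z_B]$. The function $A$ is strictly increasing on $(0,z_B]$. As functions of $w$, $z_B$ is locally Lipschitz, and $z_R:=A(z_B)$ is $C^1$ with negative derivative.*

*(d) Let $b\le z_B$ and $a=A(b)$. On $(0,z_B]$, $Q'(z;a)$ has the sign of $z-b$, and $G'(z;a)$ has the sign of $z-a$.*

*Proof.* (a) We have $G'(z;a)=-\int_a^zk'(z/\eta)h(\eta)\eta^{-2}\,d\eta$. Thus $\partial_aG'(z;a)<0$ for all $z>0$ and $a<\hat z$. As $a\downarrow0$, $G'(b;a)\to\infty$, because $-h(\eta)/\eta$ is bounded below by a positive constant near zero and $n_1>1$. At $a=b\wedge\hat z$ we have $G'(b;a)\le0$. Hence $G'(b;a)=\mathcal X_R(b)$ has exactly one root in the stated interval. The implicit function theorem and $\partial_wG'(b;a)<0$ give the rest.

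(b) The function $-Q'-\mathcal X$ solves $\mathcal Af=0$ and vanishes at $b$. Its slope there is $-Q''(b)=-2\Theta(b)/(\theta^2b^2)$. It therefore equals $\Theta(b)\Pi(\cdot,b)$. Now use $\mathcal X_R=G'-Q'$.

(c) For $b\le\bar z$ we have $\mathcal X(A(b);b)<0$, so (4.4) at $z=A(b)$ gives $\Theta(b)>0$. Implicit differentiation shows that $A'(b)$ is a positive continuous multiple of $\Theta(b)$. Since $\partial_aG(b;a)=k(b/a)h(a)/a<0$ at $a=A(b)$, it follows that

$$
\Theta'(b)=-\gamma(b)\Theta(b)-s(b)\quad\text{a.e.}
$$

for a continuous $\gamma>0$. Hence $\Theta(b)\exp\int_{\bar z}^b\gamma$ decreases strictly to $-\infty$ on $[\bar z,\infty)$. This proves the claims about $\Theta$ and $A$, and shows that $z_B$ is the unique maximizer of $A$. Near its zero set, $\Theta$ is Lipschitz in $w$ and $\Theta'$ is bounded above by a negative constant. So $z_B$ is locally Lipschitz. The envelope theorem gives $dz_R/dw=\partial_wA(z_B)<0$.

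(d) Compare $Q'(z;a)$ with $Q'(z;A(z))=0$. Since $A$ is increasing and $\partial_aQ'<0$, the first claim follows. The second is immediate from the formula for $G'$ when $z\le\hat z$, and from $G'=Q'+\mathcal X_R$ when $z\ge b$. On $(\hat z,b)$ the function $h$ is increasing, so $\mathcal AG'=-h'\le0$. As $G'$ is positive at both ends, the maximum principle makes it positive in between. ∎

The pair $(z_R,z_B)$ is the pair of free boundaries found by Jeon and Koo for the constant wages $\epsilon_j+w$. From now on, whenever a labor force $l$ is specified, all these quantities are evaluated at $w=w(l)$. We write $\bar z(l)$, $z_R(l)$ and $z_B(l)$.

Call $\beta:[0,1]\to(0,\infty)$ a *barrier* if it is continuous, of finite variation, and locally Lipschitz on $(0,1]$ with $l\beta'(l)$ bounded. Associate with it

$$
F^\beta(z,l)=l\,\mathcal X(z;\beta(l))\mathbf 1_{\{z<\beta(l)\}},\qquad \alpha^\beta(l)=A\big(\beta(l)\wedge z_B(l)\big).
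$$

By (4.3), $\partial_b\mathcal X=\Pi(z,b)s(b)$ and $\partial_w\mathcal X=\Pi(z,b)\,b\,g(b/z)$, where

$$
g(\rho)=\frac{\int_1^\rho(t^{-n_2}-t^{-n_1})\,dt}{\rho^{1-n_2}-\rho^{1-n_1}}>0,\qquad\rho>1.
$$

The function $\rho g'(\rho)$ has finite limits at $1$ and at $\infty$, so $g$ is Lipschitz in $\log\rho$. Put

$$
\mathcal E^\beta(z,l)=l\,s(\beta)\frac{\beta'}{\beta}+l\,w'g\Big(\frac\beta z\Big)-\frac{\Theta(\beta\wedge z_B)}{\beta}.
$$

For almost every $l$ and all $z<\beta(l)\wedge z_B(l)$, identity (4.4) gives

$$
F^\beta_l(z,l)-\mathcal X_R(z)\ \ge\ \beta\,\Pi(z,\beta)\,\mathcal E^\beta(z,l)-G'(z;\alpha^\beta(l)),\tag{4.5}
$$

with equality if $\beta(l)\le z_B(l)$. When $\beta>z_B$ we have used $\mathcal X(z;\beta)\ge\mathcal X(z;z_B)$.

For the barrier $\beta=z_B$, identity (4.4) reads $F^\beta-l\mathcal X_R=-lG'(z;z_R(l))$ for $z<z_B(l)$. Comparison with (4.5) yields, for $l>0$ and $z\le z_R(l)$,

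$$
z_B\,\Pi(z,z_B)\,\mathcal E^{z_B}(z,l)=-l\,\big[\partial_aG'\,z_R'(l)+\partial_wG'\,w'(l)\big]>0.\tag{4.6}
$$

The sign follows from $\partial_aG'<0$, $z_R'>0$, $w'<0$, and $\partial_wG'(z;a)\ge0$ for $z\le a$.

**Proposition 4.1.**

*(a) There is a barrier $b$ with $b(0)=z_B(0)$ and $\bar z<b<z_B$ on $(0,1]$ that solves*

$$
l\,s(b)\,b'=\Theta(b)-l\,w'(l)\,b\,g(b/a)\quad\text{a.e.},\qquad a=A(b).\tag{4.7}
$$

*Both $a$ and $b$ are strictly increasing, $a(0)=z_R(0)$, and $a<z_R$ on $(0,1]$.*

*(b) Let $\mathcal X^*(z,l)=\mathcal X(z;b(l))$. Then $\mathcal X^*(\cdot,l)>0$ on $[a(l),b(l))$, and $F^b_l(a(l),l)=\mathcal X_R(a(l))$ for almost every $l$. For $l>0$ we have $\mathcal X^*(\cdot,l)<\mathcal X_R$ on $[a(l),b(l)]$. In particular,*

$$
\Gamma(l):=\mathcal X_R(a(l))-\mathcal X^*(a(l),l)>0.
$$

*(c) If $0<x<\underline x:=\mathcal X^*(a(1),1)$, then $\mathcal X^*(y,1)=x$ has exactly one root in $[a(1),b(1)]$, and this root is interior.*

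*Proof.* (a) Use $v=\varphi(b,w(l))$ as the unknown, with $b\ge\bar z(l)$. Equation (4.7) becomes

$$
v'=f(l,v):=\Theta(b)/l+w'(l)\,b\,\big(1-g(b/A(b))\big).
$$

For $l>0$, $f$ is continuous on the strip between $\underline v=\varphi(\bar z)$ and $\overline v=\varphi(z_B)$. Since $\bar z$ minimizes $\varphi$, we have $\underline v'=w'\bar z<f(l,\underline v)$. By (4.6), $\overline v'-f(l,\overline v)=z_B\mathcal E^{z_B}(z_R,l)/l$ is continuous and positive. So solutions cannot leave the strip as $l$ increases.

Peano's theorem gives a solution in the strip on each interval $[1/n,1]$. The Arzelà–Ascoli theorem then gives one on $(0,1]$. The strict inequalities prevent it from touching either edge. Thus $\bar z<b<z_B$, and $b$ is locally Lipschitz with $b'>0$ by (4.7).

The limit $b(0)$ therefore exists. Since $v$ is bounded and $lv'\to\Theta(b(0))$, we must have $\Theta(b(0))=0$. Consequently $s(b)$ is bounded below by a positive constant on $[0,1]$, and $lb'$ is bounded. The claims about $a$ follow from Lemma 4.1.

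(b) Equation (4.7) says that $\mathcal E^b(a(l),l)=0$, so (4.5) gives the identity for $F^b_l$. The inequality $\mathcal X^*<\mathcal X_R$ follows from (4.4) and Lemma 4.1(d).

We know that $\mathcal X^*>0$ on $[\bar z,b)$ and that $\mathcal A\mathcal X^*\le0$ below $\bar z$. By the maximum principle, it remains to show that $m(l)=\mathcal X^*(a(l),l)$ is positive. We have $m(0)=\mathcal X_R(a(0))>0$ and

$$
m'=\mathcal X^*_z(a(l),l)\,a'+\Gamma/l\quad\text{a.e.}
$$

At a first zero $l_1$ of $m$, the function $\mathcal X^*(\cdot,l_1)$ would be non-negative on $[a,b]$, so $\mathcal X^*_z(a(l_1),l_1)\ge0$. Since $a'$ is non-negative and locally bounded, $m'$ would be positive near $l_1$. This is impossible at a first zero.

(c) An interior root exists by continuity. If there were two, $\mathcal X^*(\cdot,1)$ would have a local minimum $z'$ and a local maximum $z''>z'$, both interior, with $\mathcal X^*(z',1)\le\mathcal X^*(z'',1)$. The equation $\mathcal A\mathcal X^*=s$ would give $r\mathcal X^*+s\ge0$ at $z'$ and $r\mathcal X^*+s\le0$ at $z''$. This contradicts the strict monotonicity of $s$. ∎

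We fix one such solution $(a,b)$. Its uniqueness will follow from Theorem 4.2. Both verification arguments use the following form of Itô's formula.

**Lemma 4.2.** *Let $F=F^\beta$ for a barrier $\beta$, and let $\xi\le\xi'$ be stopping times. Let $L$ be adapted, right-continuous, non-increasing and $[0,1]$-valued. Let $D\in\mathcal{NI}$ have no jump in common with $L$, and suppose that $Z=YD$ is bounded away from zero on $[\xi,\xi']$. Then, on $\{\xi<\infty\}$,*

$$
H_\xi F(Z_\xi,L_\xi)=\mathbb E_\xi\left[H_{\xi'}F(Z_{\xi'},L_{\xi'})-\int_\xi^{\xi'}H_tL_ts_t\mathbf 1_{\{Z_t<\beta(L_t)\}}dt+\int_{L_{\xi'}}^{L_\xi}H_{T_l}F_l(Z_{T_l},l)\,dl-\mathcal P\right],
$$

*where $D^c$ denotes the continuous part of $D$ and*

$$
\mathcal P=\int_\xi^{\xi'}H_tF_z(Z_t,L_t)Y_t\,dD^c_t+\sum_{\xi<t\le\xi'}H_t\big[F(Z_t,L_t)-F(Z_{t-},L_t)\big].
$$

*Proof.* Away from $z=0$, the functions $F$, $zF_z$, $z^2F_{zz}$ and $F_l$ are bounded. Itô's formula for $H\log Z$ shows that $\int_{(\xi,\xi']}H\,|d\log D|$ has finite conditional expectation.

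Mollify $F$ in $\log z$, an operation that commutes with $\mathcal A$. The mollified function satisfies $F(Z_t,L_t)=\int_0^1F_l(Z_t,l)\mathbf 1_{\{t<T_l\}}dl$. For each $l<L_\xi$, apply Itô's formula to $H_tF_l(Z_t,l)$ on $[\xi,\xi'\wedge T_l]$, take expectations, and integrate over $l$.

Now remove the mollification by dominated convergence. We have $\mathcal AF=ls\mathbf 1_{\{z<\beta(l)\}}$ except at $z=z_S$ and $z=\beta(l)$. The process spends no time on either set, by the occupation times formula for $\log Z$ and $\log Z-\log\beta(L)$. ∎

### 4.3 Verification I: Existence

For $y\in[a(1),b(1)]$, define continuous processes $D$, $L$ and $Z=YD$ by

$$
D_t=y\wedge\inf_{v\le t}\frac{b(L_v)}{Y_v},\qquad a(L_t)=a(0)\vee\Big(a(1)\wedge\inf_{v\le t}Z_v\Big).\tag{4.8}
$$

This system is solved uniquely, path by path. One holds $L$ fixed until $Z$ reaches $a(L)$, then holds $D$ fixed until $Z$ reaches $b(L)$, and so on. Since $\min(b/a)>1$, the alternations do not accumulate. The time $T_0$ is finite almost surely, because it comes no later than the first drawdown of $\log Y$ of size $\log(b(1)/a(0))$.

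**Theorem 4.1.** *Let $x=\mathcal X^*(y,1)$ with $a(1)<y<b(1)$. There is an equilibrium whose labor force is the process $L$ in (4.8). In particular, an equilibrium exists for every $x\in(0,\underline x)$.*

*Proof.* **The stopper's problem.** Let $J(z,l)=Q(z;a(l))$ for $z\ge a(l)$, and $J(z,l)=J_R(z)$ otherwise. By Lemma 4.1(d), $J(Z,L)\ge J_R(Z)$. Consider

$$
e^{-\delta t}J(Z_t,L_t)+\int_0^te^{-\delta v}\varphi(Z_v,w_v)\,dv.
$$

In Itô's formula the $dD$ term vanishes, because $Q'(b;a)=0$. The terms in $da(L)$ and $dw(L)$ vanish, because $\partial_aQ=\partial_wQ=0$ at $z=a$. This second observation is Leahy's (1993).

The process is therefore a bounded martingale up to $T_0$. Afterwards it is a supermartingale that is bounded below, since $h<0$ below $a(0)$. It follows that

$$
\text{every }\tau\le T_0\text{ with }Z_\tau=a(L_\tau)\text{ maximizes }\mathcal J(D,\cdot).\tag{4.9}
$$

**Retirement dates.** Put $R=\log(Z/a(L))$. Take $\varepsilon<R_0$ with $0<2\varepsilon<\min\log(b/a)$. Set $\xi'_0=0$ and, as long as $\xi'_{n-1}<T_0$, define round $n$ as the interval between

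$$
\xi_n=\inf\{t\ge\xi'_{n-1}:R_t=\varepsilon\}\quad\text{and}\quad\xi_n'=T_0\wedge\inf\{t\ge\xi_n:R_t=2\varepsilon\}.
$$

There are finitely many rounds almost surely. The process $D$ is constant during rounds, and $L$ is constant between them. Let $l_n=L_{\xi_n}$, let $\nu_n$ be the first zero of $R$ after $\xi_n$, and let $B_n=\{\nu_n<\xi_n'\}$.

Given $\mathcal F_{\xi_n}$, consider the probability measure with density proportional to $H_{\nu_n}\mathbf 1_{B_n}$. Under it $\nu_n-\xi_n$ has a continuous distribution function $\Psi$. This function is deterministic, because $R$ is a Brownian motion with drift started at $\varepsilon$ until it leaves $(0,2\varepsilon)$. Thus $U_n=\Psi(\nu_n-\xi_n)$ is uniform under that measure.

Worker $i$ starts with rank $i$. On $B_n$, at time $\nu_n$, every remaining worker replaces her rank $\varrho$ by $(\varrho+l_nU_n)\bmod l_n$. She retires when $L$ first falls to her current rank.

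Rotations preserve Lebesgue measure. By induction, the ranks of the remaining workers are distributed as Lebesgue measure on $[0,L_t)$. Hence $\int_0^1\mathbf 1_{\{\tau^i>t\}}di=L_t$, and every $\tau^i$ satisfies the conditions in (4.9).

**Wealth.** Before retirement, every worker chooses $\hat c(Z)$ and $\hat\zeta(Z)$. Between rounds let $X^i=\mathcal X^*(Z,L)$. During round $n$, put $\eta=\tau^i\wedge\xi_n'$ and

$$
H_tX_t^i=\mathbb E_t\left[-\int_t^\eta H_vs_v\,dv+H_\eta X^i_\eta\right],\qquad
X^i_\eta=\begin{cases}\mathcal X_R(Z_\eta),&\tau^i\le\xi_n',\\ \mathcal X^*(Z_\eta,L_\eta),&\tau^i>\xi_n'.\end{cases}\tag{4.10}
$$

We check that the two definitions agree at $\xi_n$. By the strong Markov property, on $B_n$ the value of $X^i_{\nu_n}$ is a bounded deterministic function $\psi(l_n,\varrho)$ of the new rank. Integrate (4.10) over ranks and apply Lemma 4.2 to $F^b$, for which $F^b_l=\mathcal X_R$ on the lower boundary. The result is

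$$
\frac1l\int_0^l\psi(l,\varrho)\,d\varrho=\mathcal X^*(a(l),l).
$$

Whatever her old rank, a worker's new rank is uniform under the weighted measure. Therefore

$$
\mathbb E_{\xi_n}\big[H_{\nu_n}\mathbf 1_{B_n}X^i_{\nu_n}\big]=\mathbb E_{\xi_n}\big[H_{\nu_n}\mathbf 1_{B_n}\mathcal X^*(Z_{\nu_n},l_n)\big].
$$

Off $B_n$ nobody retires in the round. Itô's formula for $H\mathcal X^*(Z,l_n)$ on $[\xi_n,\nu_n\wedge\xi_n']$ now gives $X^i_{\xi_n}=\mathcal X^*(Z_{\xi_n},l_n)$, as required.

Next we check the borrowing constraint. By Proposition 4.1(b) and compactness, $X^i_\eta\ge x_0$ for a constant $x_0>0$ and all small $\varepsilon$. Let $p=\mathbb E_t\int_t^\eta(H_v/H_t)\,dv$. Then $\mathbb E_t[H_\eta/H_t]=1-rp$, and (4.10) gives

$$
X^i_t\ge x_0(1-rp)-\bar e\,p.
$$

The round ends by the time $\log Y$ has risen $2\varepsilon$ above its value at $t$. Hence $p\to0$ uniformly as $\varepsilon\downarrow0$. Fix $\varepsilon$ so small that the right side is positive.

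**Optimality.** The process $HX^i-\int Hs\,dt$ is a continuous local martingale up to $\tau^i$. During rounds this follows from (4.10). Between rounds it follows from $\mathcal A\mathcal X^*=s$ and $\mathcal X_z^*(b(l),l)=0$. Martingale representation supplies a portfolio for which (2.2) holds. After $\tau^i$ the worker follows the retiree's optimal strategy.

Wealth is bounded up to $\tau^i$, vanishes whenever $D$ decreases, and equals $\mathcal X_R(Z_{\tau^i})$ at retirement. So conditions (i)–(iii) hold, and the worker's utility is $xy+\mathcal J(D,\tau^i)$. By (4.9) and Lemma 3.1, no admissible strategy does better. ∎

### 4.4 Verification II: Uniqueness

We now take an arbitrary equilibrium, with $D$, $Z$ and $M$ as in Section 3.2. Both $D$ and $L$ may jump and may depend on the whole past. Call a continuous function $\beta$ on $[0,1]$

- a *ceiling* if, almost surely, $Z_t\le\beta(L_t)$ for all $t<T_0$;
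- a *floor* if $Z_\xi\ge\beta(L_\xi)$ almost surely on $\{\xi<T_0,\ M_\xi=0\}$, for every stopping time $\xi$.

If $\beta$ is a floor, then $Z_t\ge\beta(L_t)$ for $|dD|$-almost every $t<T_0$. To see this, apply Lemma 3.2(b) at the times $\inf\{t:D_t<d\}$ and integrate over $d\in(0,D_0)$.

We say that a property holds *at retirements* if, almost surely, it holds at $(Z_{T_l},l)$ for almost every $l$ with $0<T_l<\infty$. The first lemma passes from ceilings and floors to the location of retirements.

**Lemma 4.3.**

*(a) Almost surely, $Z_t\le z_R(L_t)$ for $|dL|$-almost every $t\ge0$. If a non-decreasing $\beta\ge b$ is a ceiling, then for $|dL|$-almost every $t\ge0$ we also have $Z_t\le\alpha^\beta(l)$ for all $l\ge L_t$.*

*(b) Suppose that $z_B$ is a ceiling and that a non-decreasing $\beta\le z_B$ is a floor. Then $Z_t\ge\alpha^\beta(L_t)$ for all $t<T_0$, and $z\ge\alpha^\beta(l)$ at retirements.*

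*Proof.* (a) Fix $i$ and $l$. Let $\alpha=z_R(l)$ and $\widehat Q(z)=Q((z\vee\alpha)\wedge z_B(l);\alpha)$, at the wage $w(l)$. By Lemma 4.1, $\widehat Q$ is bounded and non-increasing, and it exceeds $J_R$ on $(\alpha,\infty)$. On that interval $\mathcal L\widehat Q+\varphi(\cdot,w(l))\ge0$, since the left side is zero below $z_B$ and equals $\varphi(z)-\varphi(z_B)$ above it.

On the event $\{\tau^i<\infty,\ L_{\tau^i}\le l,\ Z_{\tau^i}>\alpha\}$, postpone stopping until $Z\le\alpha$. The wage stays at least $w(l)$, and a decrease of $D$ cannot lower $\widehat Q(Z)$. At the new stopping time $J_R(Z)\ge\widehat Q(Z)$. By Itô's formula, the conditional gain in $\Xi$ is at least $e^{-\delta\tau^i}(\widehat Q-J_R)(Z_{\tau^i})>0$. Since $\tau^i$ is optimal, the event is null. Taking rational $l$, and using continuity and Fubini's theorem, we obtain the first claim.

If $T_0$ is finite, it is an atom of $|dL|$ or a limit from the left of times where the first claim holds. Since $Z$ jumps only downward, $Z_{T_0}\le z_R(0)=a(0)$.

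For the second claim we need only consider $l$ with $\beta(l)<z_B(l)$. Repeat the argument with $\alpha=\alpha^\beta(l)$ and $\widehat Q(z)=Q(z\vee\alpha;\alpha)$. For almost every $i$ we have $\tau^i\le T_0$ almost surely. Since $\alpha\ge a(l)\ge a(0)$, the postponement then ends by $T_0$. During it $Z\le\beta(L)\le\beta(l)$, and $\widehat Q$ is non-increasing on that range.

(b) Let $S$ be the right-continuous Snell envelope of $\Xi$ on $[0,\infty]$. Since $\tau^i$ is optimal, $S_{\tau^i}=\Xi_{\tau^i}$, and $S$ stopped at $\tau^i$ is a uniformly integrable martingale. By Fubini's theorem, $S=\Xi$ at $|dL|$-almost every time.

Fix $t$, and let $\nu=\inf\{v>t:L_v<L_t\}$. Right-continuity gives $S_\nu=\Xi_\nu$. For almost every $i$, $\tau^i>t$ implies $\tau^i\ge\nu$ almost surely. Hence

$$
S_t=\mathbb E_t\,\Xi_\nu\quad\text{on }\{t<T_0\}.
$$

Let $l=L_t$ and $\alpha=\alpha^\beta(l)$. Let $\overline Q$ equal $J_R$ on $(0,\alpha]$ and $Q(\cdot;\alpha)$ on $[\alpha,z_B(l)]$. It is $C^1$ and bounded below, it dominates $J_R$, and $\mathcal L\overline Q+\varphi\le0$.

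On $[t,\nu)$ the wage is $w(l)$. On $(t,\nu]$ the process $D$ moves $Z$ only within $[\beta(l),z_B(l)]$, where $\overline Q'\ge0$. This includes a jump at $\nu$, because $L$ cannot jump at the same time. Itô's formula and Fatou's lemma give

$$
S_t-\Xi_t\le e^{-\delta t}(\overline Q-J_R)(Z_t).
$$

Using rational $t$ and right-continuity, we conclude that $S=\Xi$ on the random set $O=\{t<T_0:Z_t<\alpha^\beta(L_t)\}$.

The set $O$ is open to the right. If it were non-empty with positive probability, then for some $i$ it would contain an interval before $\tau^i$ with positive probability. On such an interval $D$ is constant, and $\Xi$ has the strictly negative drift $e^{-\delta t}h(Z_t,w_t)$. This is impossible, since $\Xi$ agrees there with a continuous martingale. Thus $O$ is empty.

Finally, $\alpha^\beta$ is non-decreasing by Lemma 4.1. At retirements we therefore have $Z_{T_l}=Z_{T_l-}\ge\alpha^\beta(L_{T_l-})\ge\alpha^\beta(l)$. ∎

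The second lemma passes from the location of retirements back to ceilings and floors.

**Lemma 4.4.**

*(a) The function $\bar z$ is a floor.*

*(b) Let $\beta\ge\bar z$ be a barrier for which $F^\beta(Z,L)$ is bounded below before $T_0$. If $F^\beta_l\ge\mathcal X_R$ at retirements, then $\beta$ is a ceiling.*

*(c) Let $\beta$ be a barrier, and let $Z$ be bounded away from zero before $T_0$. If $F^\beta_l\le\mathcal X_R$ at retirements, then $\beta$ is a floor.*

*Proof.* (a) On $\{\xi<T_0,\ Z_\xi<\bar z(L_\xi)\}$, let $\xi'$ be the first time after $\xi$ at which $Z\ge\bar z(L)$. Then $\xi'>\xi$ and $\mathcal C(\xi,\xi')>0$. Lemma 3.2(c) gives $M_\xi>0$.

(b) Fix $t$ and work on $\{t<T_0\}$. Put $\xi'=t^+\wedge T_0$. If $\xi'$ is finite, then $F^\beta(D_tY_{\xi'},L_{\xi'})\ge0$. Indeed, either $L_{\xi'}=0$, or $D_tY_{\xi'}\ge Z_{\xi'}\ge\bar z(L_{\xi'})$ by (a).

Apply Lemma 4.2 on $[t,\xi']$ with the multiplier frozen at $D_t$, stopping also when $D_tY$ reaches $1/n$. Use $s\ge0$ above $\beta$ and the hypothesis on $F^\beta_l$, and let $n\to\infty$. Fatou's lemma and the equality in Lemma 3.2(c) yield

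$$
H_tF^\beta(Z_t,L_t)\ge\mathbb E_t\,\mathcal C(t,t^+)=H_tM_t.
$$

Thus $M$ vanishes at the rational points of the set $\{t<T_0:Z_t>\beta(L_t)\}$, which is open to the right.

If this set were non-empty with positive probability, the wealth of some working agent would vanish on an interval inside it with positive probability. By (2.2), her portfolio and then her saving $s_t$ would vanish almost everywhere on that interval. But $s_t>0$ there.

(c) Work on $\{\xi<T_0,\ M_\xi=0,\ Z_\xi<\beta(L_\xi)\}$. By (a), $Z_\xi\ge\bar z(L_\xi)$, so $F^\beta(Z_\xi,L_\xi)>0$. Let $\xi'$ be the first time after $\xi$ at which $Z\ge\beta(L)$ or $L=0$.

Apply Lemma 4.2 with $D$ frozen at $D_{T_0-}$ from $T_0$ on. This does not change $\mathcal C$, by Lemma 3.2(a). The terminal term is zero. By (a), $D$ moves $Z$ only within $[\bar z(L),\infty)$, where $F^\beta$ is non-increasing in $z$. Thus $\mathcal P\ge0$, and

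$$
H_\xi F^\beta(Z_\xi,L_\xi)\le\mathbb E_\xi\,\mathcal C(\xi,\xi')\le H_\xi M_\xi=0.
$$

The event is therefore null. ∎

**Proposition 4.2.** *In every equilibrium, $b$ is both a ceiling and a floor.*

*Proof.* **Initial bounds.** By Lemma 4.3(a), $z\le z_R(l)$ at retirements. There (4.5) and (4.6) give $F^{z_B}_l\ge\mathcal X_R$. Also $F^{z_B}\ge0$, because $\mathcal X(\cdot;z_B)=-Q'(\cdot;z_R)$. So $z_B$ is a ceiling by Lemma 4.4(b). Lemmas 4.4(a) and 4.3(b) then give $Z\ge\alpha^{\bar z}(L)$ before $T_0$. In particular, $Z$ is bounded away from zero there.

**A family of barriers.** Let $s_0>0$ be a lower bound for $s(b(l))$ on $[0,1]$. Let $C_1$ be a Lipschitz constant for $\log A$ as a function of the logarithm of its argument on $[\bar z(l),z_B(l)]$, uniform in $l$. Let $C_2$ be a Lipschitz constant for $g$ in $\log\rho$. Choose $K$ with

$$
Ks_0\ge1+\|w'\|_\infty C_2(1+2C_1).\tag{4.11}
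$$

For $\lambda\ge0$ define the non-decreasing barriers

$$
\beta^+_\lambda(l)=b(l)\exp(\lambda e^{Kl}),\qquad \beta^-_\lambda(l)=\max_{l'\le l}\,b(l')\exp(-\lambda e^{Kl'}).
$$

Write $\alpha^\pm_\lambda$ for the associated functions $\alpha^\beta$. Note that

$$
b\exp(-\lambda e^{Kl})\le\beta^-_\lambda\le be^{-\lambda}.
$$

By the initial bounds, $\beta^+_\lambda$ is a ceiling and $\beta^-_\lambda$ is a floor for large $\lambda$. Let $\lambda_*$ be the infimum of the $\lambda$ with both properties. By monotonicity and continuity in $\lambda$, both hold at $\lambda_*$. Suppose that $\lambda_*>0$.

Lemma 4.3 shows that, at retirements,

$$
\alpha^{\bar z}(l)\vee\alpha^-_{\lambda_*}(l)\le z\le\alpha^+_{\lambda_*}(l),\qquad\text{and hence}\qquad\Big|\log\frac z{a(l)}\Big|\le C_1\lambda_*e^{Kl}.\tag{4.12}
$$

Take $\lambda\in[\lambda_*/2,\lambda_*)$ and $\beta=\beta_\lambda^\pm$. For $z<\beta(l)$ satisfying (4.12), we obtain from (4.11) that

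$$
|w'|\,\big|g(\beta/z)-g(b/a)\big|\le(Ks_0-1)\lambda e^{Kl}.\tag{4.13}
$$

**Lowering the ceiling.** Let $\beta=\beta^+_\lambda$. As $\lambda\uparrow\lambda_*$, the function $\alpha^+_\lambda$ converges uniformly to $\alpha^+_{\lambda_*}$. So for $\lambda$ near $\lambda_*$, the points (4.12) lie uniformly below $\beta\wedge z_B$, and $\beta\,\Pi(z,\beta)$ has a positive lower bound on them.

We have $s(\beta)\beta'/\beta\ge s(b)b'/b+s_0K\lambda e^{Kl}$ and $\Theta(\beta\wedge z_B)/\beta\le\Theta(b)/b$. Subtracting $\mathcal E^b(a(l),l)=0$ and using (4.13), we get

$$
\mathcal E^\beta(z,l)\ge l\lambda.
$$

Since $b(0)=z_B(0)$, there is $l_1>0$ such that $\beta^+_{\lambda_*/2}\ge z_B$ on $[0,l_1]$. On that interval $\alpha_\lambda^+=\alpha^+_{\lambda_*}=z_R$, so $G'(z;\alpha^+_\lambda)\le0$ and the right side of (4.5) is non-negative. On $[l_1,1]$, the first term on the right of (4.5) has a positive lower bound, while the positive part of $G'(z;\alpha^+_\lambda)$ tends to zero uniformly as $\lambda\uparrow\lambda_*$.

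Thus $F^\beta_l\ge\mathcal X_R$ at retirements for $\lambda$ near $\lambda_*$. By Lemma 4.4(b), $\beta^+_\lambda$ is a ceiling.

**Raising the floor.** Let $\beta=\beta^-_\lambda$. If $z\ge\beta(l)$, then $F_l^\beta=0<\mathcal X_R$. So let $z<\beta(l)$ satisfy (4.12). For almost every $l$, one of two cases occurs.

- If $\beta'(l)=0$ or $s(\beta)\le0$, then $\mathcal E^\beta(z,l)\le-\Theta(\beta)/\beta$.
- Otherwise $\bar z\le\beta<b$ and $0<\beta'/\beta=b'/b-K\lambda e^{Kl}$. Then $s(\beta)\beta'/\beta\le s(b)b'/b-s_0K\lambda e^{Kl}$, and (4.13) gives $\mathcal E^\beta(z,l)\le\Theta(b)/b-\Theta(\beta)/\beta$.

Since $\beta\le be^{-\lambda_*/2}$, Lemma 4.1(c) and compactness bound $\mathcal E^\beta$ above by a negative constant in both cases. The constant does not depend on $l$, $z$ or $\lambda$.

Now use (4.5), which is an equality here. If $z\ge\alpha^-_\lambda(l)$, both terms on its right side are non-positive. If $\alpha^-_{\lambda_*}(l)\le z<\alpha^-_\lambda(l)$, the first term is bounded above by a negative constant, and the second tends to zero uniformly as $\lambda\uparrow\lambda_*$.

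Thus $F^\beta_l\le\mathcal X_R$ at retirements for $\lambda$ near $\lambda_*$. By Lemma 4.4(c), $\beta^-_\lambda$ is a floor.

Both properties therefore hold at some $\lambda<\lambda_*$, a contradiction. Hence $\lambda_*=0$, and $\beta_0^\pm=b$. ∎

**Theorem 4.2.** *Let $x>0$. In every equilibrium, one of the following alternatives holds.*

*(A) $L\equiv0$ and $x\ge\mathcal X_R(a(0))$.*

*(B) $L$ is given by (4.8) for some $y\in[a(1),b(1))$ with $\mathcal X^*(y,1)=x$. With $Z$ as in (4.8), almost every worker chooses $\hat c(Z)$ and $\hat\zeta(Z)$ while working, and retires with wealth $\mathcal X_R(a(L_{\tau^i}))$. At every stopping time $\xi<T_0$, the average wealth of those still working is $\mathcal X^*(Z_\xi,L_\xi)$.*

*Consequently, for $0<x<\underline x$ an equilibrium exists, and all equilibria have the same wage, the same labor force, and the same consumption and job of working agents. For $\mathcal X_R(a(1))\le x<\mathcal X_R(a(0))$ there is no equilibrium.*

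*Proof.* By Proposition 4.2 and Lemma 4.3, we have $a(L)\le Z\le b(L)$ before $T_0$. Moreover, $Z=b(L)$ at $|dD|$-almost every time before $T_0$, and $Z\le a(L)$ at $|dL|$-almost every time.

Recall that $D$ and $L$ have no common jump. A jump of $D$ at $t<T_0$ would give $Z_{t-}>b(L_{t-})$. A jump of $L$ at $t>0$ would give $Z_t=Z_{t-}\ge a(L_{t-})>a(L_t)$. Both are impossible.

Next, apply Lemma 4.2 to $F^b$ on $[\xi,\xi^+\wedge T_0]$, with the multiplier frozen at $D_\xi$. The terminal term vanishes, and $F^b_l=\mathcal X_R$ at retirements. Lemma 3.2(c) therefore gives

$$
M_\xi=L_\xi\,\mathcal X^*(Z_\xi,L_\xi)\quad\text{on }\{\xi<T_0\}.\tag{4.14}
$$

There are three possibilities at time zero.

- If $L_0=0$, then $x=\mathcal X_R(Z_0)$ and $Z_0\le a(0)$. This is (A).
- If $0<L_0<1$, then $Z_0=a(L_0)$. Those who retire have wealth $x=\mathcal X_R(a(L_0))$, while (4.14) gives $x=\mathcal X^*(a(L_0),L_0)$. This contradicts $\Gamma(L_0)>0$.
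- If $L_0=1$, then $x=\mathcal X^*(y,1)$ with $y=Z_0$. Between a visit to one boundary and the next visit to the other, only one of the continuous processes $D$ and $L$ moves. Skorokhod's reflection lemma on these successive intervals gives (4.8) up to $T_0$. Together with Lemma 3.2(a) and (4.14), this is (B).

By Proposition 4.1(b), alternative (B) requires $x<\mathcal X_R(a(1))$, which proves non-existence. For $x<\underline x$, alternative (A) is impossible, and Proposition 4.1(c) determines $y$. Existence is Theorem 4.1. ∎

**Remark 4.1.** Theorem 4.2 applies to any solution in Proposition 4.1(a). Retirement wealth in one fixed equilibrium with $x<\underline x$ therefore identifies $a$, and then $b$. So that solution is unique.

**Corollary 4.1.** *Let $0<x<\underline x$. Every equilibrium has the following properties.*

*(a) The labor force is continuous, reaches zero in finite time, and decreases only on a set of times of Lebesgue measure zero.*

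*(b) When the labor force is $l>0$, retirement wealth $\mathcal X_R(a(l))$ strictly exceeds the threshold $\mathcal X_R(z_R(l))$ of a single agent who faces the current wages forever.*

*(c) At the same moment, the average wealth of those who stay is lower than retirement wealth by $\Gamma(l)>0$. This gap comes entirely from differences in stock positions.*

*(d) For $0<l'<l<1$, with positive probability there is a time in $(T_l,T_{l'})$ at which almost all remaining workers have zero wealth.*

*Proof.* Part (a) follows from (4.8), since $Z$ spends no time at $a(L)$. Part (b) follows from $a<z_R$. For (c), use (4.14) at $T_l$ and note that all working agents have had the same initial wealth, income and consumption. For (d), the process $Z$ reaches $b(L)$ between $T_l$ and $T_{l'}$ with positive probability, and (4.14) then gives $M=0$. ∎

**Remark 4.2.** The non-existence in Theorem 4.2 has the same source as part (c). In that range of wealth, only some workers could retire at time zero. They would have to be richer than those who stay, and there has been no time to trade.

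## 5 Conclusion

Once wages respond to retirement, the game between a singular controller and a stopper is played by a whole population. For identical workers with initial wealth below $\underline x$, it has a unique aggregate outcome, given by (4.7) and (4.8). The simultaneous retirement implied by the single-agent model disappears for every downward sloping wage curve, however flat. Retirement becomes gradual, and bets in the stock market decide who goes first.

For $\underline x\le x<\mathcal X_R(a(1))$, Theorems 4.1 and 4.2 match equilibria with the roots of $\mathcal X^*(y,1)=x$. We have not determined the number of those roots, or whether the endpoint $y=a(1)$ supports an equilibrium. Unequal initial wealth and endogenous asset prices also remain open.

## Appendix A Proof of Proposition 3.1

We first find a nearly optimal randomized retirement date, and then imitate the randomization with short Brownian increments. Approximating randomized stopping times by ordinary ones is a familiar device (see, for example, Carmona, Delarue and Lacker, 2017). Here it must also preserve the borrowing constraint.

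**Step 1: reduction to a finite mixture.** Call a stopping time *simple* if it takes finitely many values in $(0,\infty]$. For simple $\tau$, let $\mathcal K(D,\tau)$ be $xD_0$ plus the expression (3.1) with $D_{\tau-}$ in place of $D_\tau$. Put

$$
\Phi(x)=\inf_{D\in\mathcal{NI}}\ \sup_{\tau\text{ simple}}\mathcal K(D,\tau).
$$

Approximate an arbitrary stopping time from above by simple ones, strictly where it is finite. Fatou's lemma and Lemma 3.1 give

$$
V(x)\le xD_0+\sup_\tau\mathcal J(D,\tau)\le\sup_{\tau\text{ simple}}\mathcal K(D,\tau).\tag{A.1}
$$

We have $\mathcal K(D,\tau)\ge xD_0+J_R(D_0/\kappa_1)$. This bound is bounded below and tends to infinity with $D_0$. Taking $D\equiv1$ shows that $\Phi<\infty$. Thus $\Phi$ is finite and concave, hence continuous, on $(0,\infty)$.

Regard $\mathcal{NI}$ as a subset of $L^2(e^{-t}dt\otimes\mathbb P)$. An almost everywhere limit of a uniformly bounded sequence $D^n\in\mathcal{NI}$ has a version $D\in\mathcal{NI}$. Monotonicity gives $\liminf D_0^n\ge D_0$ and $\limsup D^n_{t-}\le D_{t-}$. By Fatou's lemma, the sublevel sets of $\mathcal K(\cdot,\tau)$ are closed. They are also bounded and convex, hence weakly compact. In particular, the infimum defining $\Phi$ is attained.

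By (A.1) and the continuity of $\Phi$, it now suffices to show that $V(x')\ge\phi$ whenever $x'>x$ and $\phi<\Phi(x)$.

Choose $\phi'\in(\phi,\Phi(x))$. By compactness there are simple times $\tau_1,\dots,\tau_n$, among which we may include $\infty$, such that $\max_j\mathcal K(D,\tau_j)>\phi'$ for every $D$. The convex set

$$
\{q\in\mathbb R^n:\text{ for some }D,\ q_j\ge\mathcal K(D,\tau_j)\text{ for all }j\}
$$

can therefore be separated from $(-\infty,\phi']^n$. This gives probability weights $\lambda_j$ with $\sum_j\lambda_j\mathcal K(D,\tau_j)\ge\phi'$ whenever all the terms are finite. Since $\mathcal K$ is bounded below, a small perturbation makes every weight positive and leaves

$$
\overline{\mathcal K}(D):=\sum_j\lambda_j\mathcal K(D,\tau_j)\ge\phi\quad\text{for all }D\in\mathcal{NI}.
$$

**Step 2: the mixed plan.** Let $D$ minimize $\overline{\mathcal K}$, and let $Z=YD$. Let $t_1<\dots<t_m$ be the finite values of the $\tau_j$. Put

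$$
\ell_t=\sum_j\lambda_j\mathbf 1_{\{\tau_j>t\}},\qquad p_k=1-\frac{\ell_{t_k}}{\ell_{t_k-}}.
$$

These variables take finitely many values, and $\ell$ is bounded away from zero. Define

$$
C_t=-\int_0^tH_vs_v\,dv,\qquad R_k=H_{t_k}\mathcal X_R(Z_{t_k-})\mathbf 1_{\{p_k>0\}},\qquad P_t=\int_0^t\ell\,dC+\sum_{t_k\le t}\ell_{t_k-}p_kR_k.
$$

For a stopping time $\xi$, perturb $D$ to $D+\varepsilon\mathbf 1_{[0,\xi)}$. The difference quotients are monotone by convexity, and they are bounded above by an integrable variable. Hence

$$
\mathbb EP_\xi\le x.\tag{A.2}
$$

Taking $\xi=\infty$ shows that $Z>0$, that $C$ has integrable variation, and that each $R_k$ is integrable.

Next perturb $D$ to $D-\varepsilon(D-d)^+$ with $d>0$. Wherever $D$ is changed it stays at least $d$, so dominated convergence permits differentiation. The kink at $z_S$ does not matter, because $Z$ spends no time there. Letting $d\downarrow0$ afterwards gives

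$$
\mathbb E\int_0^\infty D_{t-}\,dP_t\ge xD_0.\tag{A.3}
$$

Consider the plan that uses $\hat c(Z)$ and $\hat\zeta(Z)$ until $t$ and then retires with wealth $\mathcal X_R(Z_{t-})$. Its realized utility is

$$
\mathcal U_t=\int_0^te^{-\delta v}\big[\varphi(Z_v,w_v)-Z_vs_v\big]dv+\mathbf 1_{\{t<\infty\}}e^{-\delta t}\big[J_R(Z_{t-})+Z_{t-}\mathcal X_R(Z_{t-})\big].
$$

The variables $\mathcal U_\infty$ and $\mathcal U_{t_k}\mathbf 1_{\{p_k>0\}}$ are integrable. By (A.3),

$$
\sum_j\lambda_j\,\mathbb E\,\mathcal U_{\tau_j}\ge\overline{\mathcal K}(D)\ge\phi.\tag{A.4}
$$

Let $S$ be the martingale part of the Snell envelope of $P$. It is a continuous uniformly integrable martingale with $S\ge P$, and $S_0\le x$ by (A.2). Put $N=(S-P)/\ell\ge0$. Between the dates $t_k$ we have $dN=dS/\ell-dC$, and at those dates

$$
N_{t_k-}=p_kR_k+(1-p_k)N_{t_k}.\tag{A.5}
$$

**Step 3: removing the randomization.** Let $\varepsilon$ be smaller than $t_1$ and than every gap between the $t_k$. Let $U_k$ be the standard normal distribution function evaluated at $(W_{t_k}-W_{t_k-\varepsilon})/\sqrt\varepsilon$. Put $\chi_k=\mathbf 1_{\{U_k\le p_k\}}$. Let $\tau^\varepsilon$ be the first $t_k$ with $\chi_k=1$, or $\infty$ if there is none.

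For every integrable variable $B$,

$$
\mathbb E\,\big|\mathbb E_{t_k-\varepsilon}[(\chi_k-p_k)B]\big|\to0\quad\text{as }\varepsilon\downarrow0.\tag{A.6}
$$

To prove this, we may assume that $B$ is $\mathcal F_{t_k}$-measurable. Split it as $\sum_pB_p$ with $B_p=B\mathbf 1_{\{p_k=p\}}$. The filtration is left-continuous, so $\mathbb E_{t_k-\varepsilon}B_p\to B_p$ in $L^1$. The variable $\mathbf 1_{\{U_k\le p\}}-p$ is bounded, centered and independent of $\mathcal F_{t_k-\varepsilon}$. These facts give (A.6).

Apply (A.6) successively to the factors of $\mathbf 1_{\{\tau^\varepsilon=t_k\}}=\chi_k\prod_{j<k}(1-\chi_j)$, starting with the latest date. Do the same for $\mathbf 1_{\{\tau^\varepsilon=\infty\}}$. With (A.4), this yields

$$
\lim_{\varepsilon\downarrow0}\mathbb E\,\mathcal U_{\tau^\varepsilon}=\sum_j\lambda_j\,\mathbb E\,\mathcal U_{\tau_j}\ge\phi.\tag{A.7}
$$

It remains to finance the plan that retires at $\tau^\varepsilon$. Its cumulative deflated cost is

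$$
P^\varepsilon_t=C_{t\wedge\tau^\varepsilon}+\sum_kR_k\mathbf 1_{\{\tau^\varepsilon=t_k\le t\}}.
$$

By (A.5),

$$
P_t^\varepsilon\le P^\varepsilon_t+N_t\mathbf 1_{\{t<\tau^\varepsilon\}}=S_0+\int_0^{t\wedge\tau^\varepsilon}\frac{dS}{\ell_-}+\sum_{t_k\le t\wedge\tau^\varepsilon}(\chi_k-p_k)(R_k-N_{t_k}).
$$

The integral is a uniformly integrable martingale, since its integrand is bounded and changes only at the $t_k$.

Given a stopping time $\xi$, let $\xi'=t_k$ if $\xi\in(t_k-\varepsilon,t_k)$ for some $k$, and let $\xi'=\xi$ otherwise. The process $P^\varepsilon$ decreases at rate at most $\bar eH$, so $\mathbb EP^\varepsilon_\xi\le\mathbb EP^\varepsilon_{\xi'}+m\bar e\varepsilon$. The event $\{t_k\le\xi'\wedge\tau^\varepsilon\}$ belongs to $\mathcal F_{t_k-\varepsilon}$. Hence

$$
\sup_\xi\mathbb EP^\varepsilon_\xi\le x+m\bar e\varepsilon+\sum_k\mathbb E\,\big|\mathbb E_{t_k-\varepsilon}[(\chi_k-p_k)(R_k-N_{t_k})]\big|.
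$$

By (A.6), the right side is less than $x'$ for small $\varepsilon$.

Let $S'$ be the martingale part of the Snell envelope of $P^\varepsilon$, shifted to start at $x'$. Set $HX=S'-C$ on $[0,\tau^\varepsilon]$. By martingale representation, $X$ solves the wealth equation in (2.2) from $x'$. Since $S'\ge P^\varepsilon$, we have $X\ge0$, and $X_{\tau^\varepsilon}\ge\mathcal X_R(Z_{\tau^\varepsilon-})$ when $\tau^\varepsilon$ is finite. The plan is therefore admissible from $x'$, and (A.7) gives $V(x')\ge\phi$. ∎
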